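# A doubly exponential sample bound for data-driven MPC under local loss of actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Control (MPC) with a kernel surrogate and Lipschitz-based constraint tightening is in general limited to horizons logarithmic in the number $d$ of samples. This paper asks how much region of attraction a better design could gain. We consider state-constrained control-affine plants with at least two more states than inputs, whose known input matrix vanishes on one ball and is constant with full column rank on another. The drift is drawn from a Gaussian prior of sufficiently high but finite smoothness, and the initial state is drawn uniformly after the data are collected. We prove that every controller based on $d$ adaptive, noise-free samples fails from a null-controllable state with probability at least of order $(\log\log d)^{-2}$. The bound comes from an open set of plants and a ball of initial states. On this set, kernel MPC with terminal conditions and Lipschitz tightening attains it up to a constant factor.

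## I. Introduction

Kernel Extended Dynamic Mode Decomposition (kEDMD) provides surrogate models with uniform error bounds that decay polynomially in the number of samples [2], [3]. If the error is also proportional to the size of the state and the input, MPC based on the surrogate can stabilize the plant asymptotically [4], [5]. Without state constraints, and under cost controllability, the tolerable error is even independent of the horizon [6].

Schimperna, Bold, Köhler, Worthmann and Magni [1] prove asymptotic stability in the presence of state constraints and terminal conditions. They use the tightening of [7], which grows like $\bar L^N$, where $N$ is the horizon and $\bar L$ the Lipschitz constant. For $\bar L>1$, a polynomial error bound therefore allows only $N=O(\log d)$. In their example, 352 and 1327 observation points allow horizons of at most 4 and 9. They name this as the main drawback of the method and suggest a tightening based on incremental stabilizability [8]. Tube schemes have since been developed for Koopman models that admit a contraction metric [9], [10]. It is natural to ask what can be gained when no such certificate exists.

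Several limits of data-driven control are known. Stabilizing a noisy linear system can require exponentially many samples in the state dimension [11], [12]. Statistical lower bounds are also available for linear-quadratic [13] and Lyapunov-based designs [14]. Closest to our question, Liu et al. [15] show that approximating a reachable set from sampled trajectories can require exponentially many samples in the time horizon. Their bounds concern the worst case and, for a fixed horizon, are polynomial in the inverse accuracy.

In this paper, we bound the expected volume of the null-controllable states from which a data-driven controller fails. We assume that there are at least two more states than inputs, that the input has no effect on one ball, and that it enters through a constant matrix of full column rank on another. For a broad class of Gaussian priors on the drift, reducing the expected loss to a small level $\tau$ requires
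$$d\ \ge\ \exp\exp\big(c\,\tau^{-1/2}\big)$$
offline samples. This holds for every sampling rule, model class and control law.

The result concerns the average case under a fixed prior, so the hard plants are not chosen as a function of $d$. It also limits possible improvements of [1]: on the set of plants and initial states that produces the bound, the MPC scheme of [1] already has the optimal order of loss. The construction uses the superpersistent chaotic transients of Grebogi, Ott and Yorke [16], [17], to whom the mechanism and its lifetime scaling are due. We prove a version that is uniform over all small perturbations, and we use the transient as a clock during which an input error is amplified.

Section II describes the setting and the MPC scheme. Section III derives the main result from six properties of a family of plants. Section IV analyzes the transients, Section V constructs the family, and Section VI concludes.

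**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, and $\|x\|_Q^2=x^\top Qx$. The closed ball of radius $h$ about $x$ is $\mathcal B_h(x)$, with $\mathcal B_h=\mathcal B_h(0)$, and $\ominus$ is the Pontryagin difference. We write $[i:j]=\mathbb Z\cap[i,j]$ and $\langle\theta\rangle=\operatorname{dist}(\theta,\mathbb Z)$. The Lebesgue measure of a set $I$ is $|I|$. For a map $e$, let $\|e\|_{1,1}=\max\{\sup\|e\|,\sup\|De\|,\operatorname{Lip}(De)\}$. Smooth means $C^\infty$. The positive constants $c,C$ may change from line to line. They never depend on $d$, the controller or the realized drift.

## II. Setup and data-driven controllers

We consider the plant
$$x^+=f(x,u)=g(x)+G(x)u,\qquad x\in\mathbb S,\ u\in\mathbb U. \tag{1}$$
The sets $\mathbb S\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact convex neighborhoods of the origin. Data are collected in an open cube $\Omega\supset\mathbb S$. The input matrix $G$ is known and the drift $g$ is unknown.

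**Assumption 1 (Local loss of actuation).** We have $1\le m\le n-2$, and $G$ is Lipschitz on $\bar\Omega$. There are open balls $\mathbb B_0,\mathbb B_1\subset\mathbb S$ and a matrix $B$ of rank $m$ such that $G=0$ on $\mathbb B_0$ and $G=B$ on $\mathbb B_1$.

Both balls may be arbitrarily small. Fix an integer $k\ge1$, and let $r=\lceil (n+1)/2+k\rceil$ be the regularity required in [1, Theorem 2]. The drift belongs to
$$\mathcal G=\{g\in C^r(\bar\Omega,\mathbb R^n): g(0)=0\}.$$

**Assumption 2 (Prior).** The drift is a Gaussian random element of $\mathcal G$ with smooth mean. Its Cameron–Martin space $\mathcal H$ contains every smooth $q\in\mathcal G$, and $\|q\|_{\mathcal H}\le C\|q\|_{C^s}$ for such $q$, with a fixed integer $s$.

For example, add to any smooth nominal drift in $\mathcal G$ independent Gaussian processes with a sufficiently smooth Matérn or Wendland covariance, conditioned to vanish at the origin. Then $\mathcal H$ consists of the functions in a Sobolev space that vanish at the origin. We use two standard facts about Gaussian measures [18]:

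- **(F1)** Every ball in $\mathcal G$ with a smooth center has positive probability.
- **(F2)** For $0\ne q\in\mathcal H$, one can write $g=g'+\lambda q$, where $\lambda\sim\mathcal N(0,\|q\|_{\mathcal H}^{-2})$ is independent of $g'$.

An input sequence in $\mathbb U$ is *successful* for $x_0$ if the trajectory of (1) stays in $\mathbb S$ and converges to zero. The null-controllable set $\mathcal C(g)$ consists of the states that have a successful sequence.

**Definition 1 ($d$-sample controller).** A $d$-sample controller first selects $d$ pairs in $\Omega\times\mathbb U$, one after another, and observes their exact successors. It is then started at a state $x_0$ that is uniform on $\mathbb S$ and independent of everything else. Each sample and each input may be any measurable function of all previous observations, including the states measured online, and of a random seed independent of $g$. The event $\mathrm{Loss}$ occurs if $x_0\in\mathcal C(g)$ but the applied inputs are not successful.

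Thus $\mathbb P(\mathrm{Loss})$ is the expected fraction of $\mathbb S$ that is null-controllable but lost by the controller.

One such controller is the MPC scheme of [1]. Sample $g$ on a grid $\mathcal X\subset\Omega$ that contains the origin, has at most $d$ points and has fill distance $h_{\mathcal X}\le Cd^{-1/n}$. Let $g^\varepsilon$ be the interpolant for the Wendland kernel of smoothness degree $k$, and set
$$f^\varepsilon(x,u)=g^\varepsilon(x)+G(x)u.$$
This is the physics-informed kEDMD predictor with cluster radius zero and two simplifications. The known $G$ is inserted, and the coordinate observables are evaluated exactly at the measured successors, so $\Omega$ need not be forward invariant.

By [19, Theorem 11.17], the interpolation error and its first derivatives are at most $Ch_{\mathcal X}^{k-1/2}$ times the native space norm of $g$. That norm is at most $C\|g\|_{C^r}$. The error also vanishes at the origin. Hence, for large $d$ and uniformly for $g$ in a bounded subset of $\mathcal G$,
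$$\|f(x,u)-f^\varepsilon(x,u)\|\le\varepsilon\min\{1,\|x\|\},\qquad \|f^\varepsilon(x,u)-f^\varepsilon(x',u)\|\le\bar L\|x-x'\|. \tag{2}$$
Here $\varepsilon=Cd^{-\alpha}$ with $\alpha=(k-\frac12)/n$, and $\bar L\ge2$ is independent of $d$.

Let $\bar c(i)=\sum_{j=0}^{i-1}\bar L^j$ and $Q,R\succ0$. At the state $x$, Algorithm 1 of [1] applies the first input of a minimizer of
$$\begin{aligned}V_N(x)=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ &\sum_{i=0}^{N-1}\big(\|x^\varepsilon_i\|_Q^2+\|u_i\|_R^2\big)+V_{\rm f}(x^\varepsilon_N)\\ \text{s.t. }\ &x_0^\varepsilon=x,\quad x^\varepsilon_{i+1}=f^\varepsilon(x^\varepsilon_i,u_i),\quad x^\varepsilon_N\in\mathbb X_{\rm f},\\ &x^\varepsilon_i\in\mathbb S\ominus\mathcal B_{\bar c(i)\varepsilon},\quad i\in[1:N-1].\end{aligned}\tag{OCP}$$
If (OCP) is infeasible, we let the controller apply $u=0$.

## III. Lower bound & matching upper bound

The main result bounds the loss of every controller. It also shows that (OCP) attains the bound on the event that causes it.

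**Theorem 1.** Let Assumptions 1 and 2 hold. There are an open ball $\mathcal O\subset\mathcal G$ and a ball $\mathbb L\subset\mathbb S$ such that the event $A=\{g\in\mathcal O,\ x_0\in\mathbb L\}$ has positive probability and the following holds for all sufficiently large $d$.

1. Every $d$-sample controller satisfies
$$\mathbb P(\mathrm{Loss})\ \ge\ \mathbb P(\mathrm{Loss}\cap A)\ \ge\ \frac{c}{(\log\log d)^2}.$$
2. With a fixed quadratic terminal cost, a fixed terminal ball and a horizon of order $\log d$, the controller (OCP) satisfies
$$\mathbb P(\mathrm{Loss}\cap A)\ \le\ \frac{C}{(\log\log d)^2}.$$

Moreover, for $g\in\mathcal O$ and $x_0\in\mathcal C(g)$, MPC with the exact model, the same terminal conditions and a sufficiently long horizon is successful.

The proof rests on the following proposition, which is established in Sections IV and V.

**Proposition 1.** Let Assumptions 1 and 2 hold. There exist

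- closed balls $\mathbb B'\subset\mathbb B_1\setminus\{0\}$ and $\mathbb L\subset\operatorname{int}\mathbb B'$,
- a radius $r_{\rm f}>0$ and a compact set $\mathbb S'$ with $\mathcal B_{r_{\rm f}}\subset\mathbb S'\subset\operatorname{int}\mathbb S$,
- an open ball $\mathcal O\subset\mathcal G$ with smooth center,
- measurable maps $\mu:\mathcal O\to\mathbb R$, $u^*:\mathcal O\times\mathbb L\to\mathbb U$ and $T^\pm:\mathcal O\times\mathbb L\to\mathbb N\cup\{\infty\}$,

and constants $c_1,C_1>0$, such that the following holds for $g\in\mathcal O$ and $x_0\in\mathbb L$.

**(P1)** $\|g(x)\|\le\|x\|/8$ on $\mathcal B_{r_{\rm f}}$.

**(P2)** If $T^+<\infty$, the inputs $(u^*,0,0,\dots)$ keep the state in $\mathbb S'$ and give $\|x_t\|\le r_{\rm f}/2$ for $t\ge T^++3$.

**(P3)** If $(u_t)$ is successful for $x_0$, then $T^-<\infty$ and $\|u_0-u^*\|\le C\,2^{-T^-}$.

**(P4)** If $\tilde g\in\mathcal O$ agrees with $g$ outside $\mathbb B'$ and $\tilde g(x_0)=g(x_0)+B\nu$, then $u^*(\tilde g,x_0)=u^*(g,x_0)-\nu$.

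**(P5)** If $\mu(g)\le0$, then $T^-=\infty$. If $\mu=\mu(g)>0$, then for all integers $t\ge1$,
$$\frac{|\{x_0\in\mathbb L:T^-\le t\}|}{|\mathbb L|}\le C_1t\,e^{-c_1/\sqrt\mu},\qquad \frac{|\{x_0\in\mathbb L:T^+>t\}|}{|\mathbb L|}\le C_1\exp\big(-t\,e^{-C_1/\sqrt\mu}\big).$$

**(P6)** For small $\tau>0$, we have $c\tau\le\mathbb P(g\in\mathcal O,\ 0<\mu(g)\le\tau)\le C\tau$.

In words, the first input starts a transient of about $\exp(\mu^{-1/2})$ steps and must be exponentially accurate in that length. Small values of $\mu$ are only linearly rare.

*Proof of Theorem 1.* By (F1), $\mathbb P(A)>0$.

**Lower bound.** Set $h=1/d$ and $T=\lceil(s+1)\log_2d\rceil$. We first show that every controller satisfies
$$\mathbb P(A,\ T^->T,\ \text{success})\le C/d. \tag{3}$$
The sampled states are independent of $x_0$. Hence one of them lies in $\mathcal B_h(x_0)$ with probability at most $Cdh^n\le C/d$. Let $\mathcal E$ be the event in (3) with the added condition that none of them does.

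Fix $x_0\in\mathbb L$ and the seed. Let $\nu\in\mathbb R^m$ be a unit vector, and let $\varphi$ be a smooth function supported in $\mathcal B_1$ with $\varphi(0)=1$. Apply (F2) with
$$q(x)=\varphi\big((x-x_0)/h\big)B\nu,\qquad \|q\|_{\mathcal H}\le Cd^s,$$
and fix $g'$ as well.

Suppose that $\mathcal E$ occurs for two values $\lambda$ and $\tilde\lambda$. The corresponding drifts agree outside $\mathcal B_h(x_0)\subset\mathbb B'$. By induction over the samples they produce the same data, and hence the same input $u_0$. Properties (P3) and (P4) give $|\lambda-\tilde\lambda|\le C2^{-T}$. The density of $\lambda$ is at most $\|q\|_{\mathcal H}$. Therefore $\mathbb P(\mathcal E)\le Cd^s2^{-T}\le C/d$, which proves (3).

Now let $\tau=(c_1/(2\log T))^2$, and consider $g\in\mathcal O$ with $0<\mu(g)\le\tau$. By (P5), $T^-\le T$ holds on at most a fraction $C_1/T\le1/2$ of $\mathbb L$. Also by (P5), $T^+$ is finite almost everywhere. So almost every $x_0\in\mathbb L$ lies in $\mathcal C(g)$, by (P1) and (P2). Combining this with (P6) and (3), we obtain
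$$\mathbb P(\mathrm{Loss}\cap A)\ge c\tau-C/d.$$
Since $\tau$ has order $(\log\log d)^{-2}$, item 1 follows.

**Recursive feasibility.** Let $g\in\mathcal O$, take the constants in (2) for the set $\mathcal O$, and choose
$$V_{\rm f}(x)=2\|Q\|\|x\|^2,\qquad \mathbb X_{\rm f}=\mathcal B_{r_{\rm f}},\qquad N=\Big\lfloor\frac{\alpha\log d}{2\log\bar L}\Big\rfloor.$$
Then $\varepsilon_N:=\bar c(N+1)\varepsilon\le Cd^{-\alpha/2}$. For large $d$ we have $\varepsilon\le1/8$, $\varepsilon_N\le r_{\rm f}/2$ and $\mathbb S'\subset\mathbb S\ominus\mathcal B_{2\varepsilon_N}$. By (P1) and (2), every $x\in\mathbb X_{\rm f}$ satisfies
$$\|f^\varepsilon(x,0)\|\le\|x\|/4,\qquad V_{\rm f}(f^\varepsilon(x,0))-V_{\rm f}(x)\le-\|x\|_Q^2. \tag{4}$$

We follow the proof of [1, Theorem 1] and track the dependence on $N$. Let $x\in\mathbb S$ be feasible, with optimal predictions $x_0^\star,\dots,x_N^\star$, and put $x^\star_{N+1}=f^\varepsilon(x_N^\star,0)$. Shift the optimal inputs and append zero. Let $x_i'$ be the resulting predictions from the true successor $x^+$. Induction with (2) and $\bar c(i+1)=\bar c(i)+\bar L^i$ gives
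$$\|x_i'-x^\star_{i+1}\|\le\bar L^i\varepsilon\min\{1,\|x\|\},\qquad x_i'\in\mathbb S\ominus\mathcal B_{\bar c(i)\varepsilon},\qquad i\in[0:N]. \tag{5}$$
Furthermore, $\|x_N'\|\le r_{\rm f}/4+\varepsilon_N\le r_{\rm f}$. Hence $x^+$ lies in $\mathbb S$ and is feasible.

**Asymptotic stability.** By (4), $V_N\le V_{\rm f}$ on $\mathbb X_{\rm f}$. By compactness, $V_N\le CN$ at all feasible states. Thus $V_N(x)\le CN\|x\|^2$, which gives $\|x_i^\star\|\le C\sqrt N\|x\|$ for $i\in[0:N+1]$. Inserting the shifted inputs and using (4) and (5), we get
$$V_N(x^+)-V_N(x)\le-\|x\|_Q^2+C\big(\sqrt N\varepsilon_N+\varepsilon_N^2\big)\|x\|^2.$$
For large $d$, the right-hand side is at most $-\frac12\|x\|_Q^2$. So the controller is successful from every feasible state.

**Upper bound.** Suppose that $A$ occurs and $T^+\le N-3$. Under the inputs of (P2), the $i$-th prediction is within $\bar c(i)\varepsilon$ of the true state, by induction with (2). These inputs are therefore admissible in (OCP), and the controller is successful.

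Together with (P3) and (P5), this shows that $\mathrm{Loss}\cap A$ implies $\mu>0$ and $T^+>N-3$. Split this event at $\mu=(2C_1/\log N)^2$. Then (P5) and (P6) give
$$\mathbb P(\mathrm{Loss}\cap A)\le\frac{C}{(\log N)^2}+C_1\exp\Big(-\frac{N-3}{\sqrt N}\Big),$$
which proves item 2.

Finally, (4) also holds for $f$, and every successful trajectory enters $\mathbb X_{\rm f}$ in finite time. The feasibility and stability arguments with $\varepsilon=0$ give the last claim. ∎

The proof explains why the logarithmic horizon costs only a constant factor on $A$. The scheme (OCP) handles all transients with $T^+\le c\log d$. By (3), any controller handles a transient with $T^->C\log d$ only with probability $O(1/d)$.

The constants are very small and the threshold on $d$ is very large, so Theorem 1 should be read as a statement about rates. It excludes any polynomial or polylogarithmic convergence of the expected loss. It does not conflict with [8]–[10], which assume that feedback can contract deviations. The plants in $\mathcal O$ expand deviations in a region where the input has no effect.

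## IV. Superpersistent chaotic transients

This section studies a model map with three main coordinates. A coordinate $w$ needs about $\mu^{-1/2}$ steps to cross a bottleneck. It is reset unless a chaotic angle $\theta$ stays near zero during all these steps, as in [16], [17]. Meanwhile, a coordinate $z$ is expanded at every step. A random drift destroys any triangular structure, so all estimates must hold under arbitrary small perturbations.

We start with a form of the classical graph transform [20].

**Lemma 1.** Let $F$ be a $C^2$ self-map of a Euclidean space with $\|DF\|,\|D^2F\|\le\Lambda-1$. Let $L\ge4\Lambda^2$, and let $e=(e_\xi,e_z)$ satisfy $\|e\|_{1,1}\le\delta\le1/4$. Then
$$M(\xi,z)=\big(F(\xi)+e_\xi(\xi,z),\ Lz+e_z(\xi,z)\big) \tag{6}$$
maps a graph $z=\gamma(\xi)$ with $\|\gamma\|_{1,1}\le\delta$ into itself. The reduced map $\hat M=F+\hat e$, where $\hat e=e_\xi(\cdot,\gamma(\cdot))$, satisfies $\|\hat e\|_{1,1}\le2\delta$. Moreover:

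(a) If an orbit of $M$ has $\|z_T\|\le1$, then $\|z_0-\gamma(\xi_0)\|\le2^{1-T}$, and $\|\xi_t-\hat M^t(\xi_0)\|\le4\delta$ for $t\in[0:T+1]$.

(b) The graphs of two perturbations $e,\tilde e$ satisfy $\|\gamma-\tilde\gamma\|_\infty\le\|e-\tilde e\|_\infty$.

*Proof.* Invariance of the graph means $\gamma=\mathcal T\gamma$, where
$$\mathcal T\gamma=L^{-1}\big[\gamma\circ(F+e_\xi(\cdot,\gamma))-e_z(\cdot,\gamma)\big].$$
The set $\{\|\gamma\|_{1,1}\le\delta\}$ is complete in the supremum norm. On this set, the chain rule gives $\|e(\cdot,\gamma)\|_{1,1}\le2\delta$ and
$$\|\mathcal T\gamma\|_{1,1}\le(\Lambda^2+\Lambda+2)\delta/L\le\delta.$$
In the supremum norm, $\mathcal T$ has Lipschitz constant at most $(1+\delta+\delta^2)/L\le1/2$ with respect to $\gamma$, and at most $(1+\delta)/L\le1/2$ with respect to $e$. This yields the fixed point and (b).

For (a), let $\Delta_t=\|z_t-\gamma(\xi_t)\|$. Invariance gives $\Delta_{t+1}\ge(L-\delta-\delta^2)\Delta_t\ge2\Lambda\Delta_t$. Hence $\Delta_t\le2(2\Lambda)^{t-T}$ for $t\le T$. Since $\|\xi_{t+1}-\hat M(\xi_t)\|\le\delta\Delta_t$ and $\hat M$ is $\Lambda$-Lipschitz, for $t\le T+1$ we obtain
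$$\|\xi_t-\hat M^t(\xi_0)\|\le\sum_{j=0}^T\Lambda^{T-j}\delta\Delta_j\le4\delta.\qquad∎$$

**The model map.** Let $\xi=(\theta,v)$ with $\theta\in\mathbb R$ and $v=(w,y)\in\mathbb R\times\mathbb R^{n-m-2}$, and let $z\in\mathbb R^m$. If $n=m+2$, the coordinate $y$ is absent. Fix a smooth, compactly supported $\psi:\mathbb R\to[-1,5]$ and a smooth $\psi_0:\mathbb R\to[0,10]$ with
$$\psi(w)=w+\frac{(w-1)^2}{20}\ \text{ on }[-1,4],\qquad \psi_0(w)=\begin{cases}0,&w\le3,\\10,&w\ge4.\end{cases}$$
Put $\Lambda_1=1+\|\psi\|_{1,1}+\|\psi_0\|_{1,1}$, fix an integer $K\ge4\Lambda_1^2$, and let $a=1/(4K)$. Let $\chi:\mathbb R\to[0,1]$ be smooth and 1-periodic, with $\chi=1$ for $\langle\theta\rangle\le a$ and $\chi=0$ for $\langle\theta\rangle\ge2a$. Define
$$F(\theta,w,y)=\big(K\theta,\ \chi(\theta)\psi(w)+\psi_0(w),\ 0\big). \tag{7}$$

Fix any $L$ for which Lemma 1 applies to $F$. Let $e$ be 1-periodic in $\theta$, with $\|e\|_{1,1}\le\delta$. The constant $\delta$ is taken sufficiently small, and the constants in terms $C\delta$ and $O(\delta)$ do not depend on it. Since $\mathcal T$ preserves periodicity, $\gamma$ and $\hat e$ are 1-periodic in $\theta$.

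For $|\theta|\le a$, the map $\hat M$ again has the form (6). Now $\theta$ is the expanding variable, with factor $K$, and the base map is $F_1(v)=(\psi(w)+\psi_0(w),0)$. Extend this form to all $\theta\in\mathbb R$ and apply Lemma 1 with $2\delta$ in place of $\delta$. We obtain a graph $\theta=\vartheta(v)$ and a reduced map
$$\check M=F_1+\check e,\qquad \|\check e\|_{1,1}\le4\delta.$$
All three maps $M,\hat M,\check M$ preserve the conditions $w\ge-1$ and $\|y\|\le1$.

We say that an orbit of $\hat M$ has a *run of length $T$ at time $i$* if $\langle\theta_{i+l}\rangle\le a$ for $l\in[0:T-1]$. Let $j$ be the integer nearest to $\theta_i$. Since $Ka+2\delta<1-a$, a run satisfies
$$|\theta_{i+l}-K^lj|\le a,\qquad l\in[0:T-1]. \tag{8}$$
By periodicity we may take $j=0$, and Lemma 1(a) gives
$$\|v_{i+T}-\check M^T(v_i)\|\le8\delta. \tag{9}$$

**The bottleneck.** Let $Y(w)$ be the unique solution of $y=\check e_y(w,y)$. Implicit differentiation gives $\|Y\|_{1,1}\le C\delta$. For $w\in[-1,4]$, define
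$$b(w)=\frac{(w-1)^2}{20}+\check e_w(w,Y(w)),\qquad \mu=\min_{[-1,4]}b. \tag{10}$$
Then $|\mu|\le\|e\|_\infty$. The second term of $b$ is $O(\delta)$ in $\|\cdot\|_{1,1}$. Hence $b$ has a unique minimizer $w^*=1+O(\delta)$, and
$$|b'|\le\frac13,\qquad \frac{(w-w^*)^2}{40}\le b(w)-\mu\le\frac{(w-w^*)^2}{10}. \tag{11}$$

**Lemma 2.** Let $v_t=(w_t,y_t)$ be an orbit of $\check M$.

(a) If $\|v_0\|\le1/100$ and $w_T\ge2$, then $\mu>0$ and $T\ge c\mu^{-1/2}$.

(b) If $\mu>0$, $w_0\ge-1$ and $\|y_0\|\le1$, then $w_T\ge8$ for all $T\ge C\mu^{-1/2}$.

*Proof.* Let $\Delta_t=\|y_t-Y(w_t)\|$. For $w_t\in[-1,3]$, the definitions give
$$|w_{t+1}-w_t-b(w_t)|\le C\delta\Delta_t,\qquad \Delta_{t+1}\le C\delta\big(\Delta_t+|b(w_t)|\big).$$
Call $t$ *good* if $\Delta_t<b(w_t)$. Suppose that $t$ is good and $w_t\le3$. Then $w_{t+1}-w_t$ lies between $b(w_t)/2$ and $3b(w_t)/2$. By (11), so do all values of $b$ on $[w_t,w_{t+1}]$. Consequently $t+1$ is good, and
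$$\frac13\le\int_{w_t}^{w_{t+1}}\frac{dw}{b(w)}\le3. \tag{12}$$

In (a), time $0$ is good. Hence $b>0$ on $[w_0,2]$, and this interval contains $w^*$, so $\mu>0$. By (11) and (12),
$$3T\ge\int_{w^*}^{w^*+\sqrt\mu}\frac{dw}{b(w)}\ge\frac{1}{2\sqrt\mu}.$$

In (b), suppose that $w_t\le3$ and $t$ is not good. Then $\Delta_t\ge\mu$ and $\Delta_{t+1}\le\Delta_t/2$. So, within $C\log(2/\mu)$ steps, the orbit exceeds $w=3$ or reaches a good time. From a good time, it exceeds $w=3$ within $3\int_{-1}^4dw/b\le C\mu^{-1/2}$ steps. On $[3,4]$, each step increases $w$ by at least $1/10$. Finally, $w_t\ge4$ implies $w_{t+1}\ge8$. ∎

**The lifetime.** For the orbit of $\hat M$ starting at $\xi$, define
$$T^-(\xi)=\inf\{t:w_t>3\},\qquad T^+(\xi)=\inf\{t:w_t>4\}.$$

**Lemma 3.** Let $\|v\|\le1/100$. If $\mu\le0$, then $T^-(\theta,v)=\infty$ for all $\theta$. If $\mu>0$, then for all integers $t\ge1$,
$$|\{\theta\in[0,1]:T^-(\theta,v)\le t\}|\le Ct\,e^{-c/\sqrt\mu}, \tag{13}$$
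$$|\{\theta\in[0,1]:T^+(\theta,v)>t\}|\le C\exp\big(-t\,e^{-C/\sqrt\mu}\big). \tag{14}$$

*Proof.* **Bounded distortion.** Consider curves $v=\Gamma(\theta)$, $\theta\in\mathbb R$, with $\|\Gamma'\|\le A_1$ and $\operatorname{Lip}\Gamma'\le A_2$. Write $\hat M(\theta,\Gamma(\theta))=(\Theta(\theta),W(\theta))$. Let $A_0$ bound the first two derivatives of $F$, and note that $\|\partial_vF\|\le\Lambda_1$. If $\delta$ is small in terms of $A_1$ and $A_2$, then
$$|\Theta'-K|\le1,\qquad\operatorname{Lip}\Theta'\le1,$$
$$\|W'\|\le A_0+\Lambda_1A_1+1,\qquad \operatorname{Lip}W'\le A_0(1+A_1)^2+\Lambda_1A_2+1.$$
The image curve is $W\circ\Theta^{-1}$. Its slope is at most $\|W'\|_\infty/(K-1)$, and the Lipschitz constant of its slope is at most
$$\frac{\operatorname{Lip}W'}{(K-1)^2}+\frac{\|W'\|_\infty}{(K-1)^3}.$$
Since $K-1\ge2\Lambda_1$, we can choose $A_1$ and then $A_2$ so that this class of curves is invariant.

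Start from the constant curve $\Gamma\equiv v$. The map $\theta\mapsto\theta_i$ is then a composition of $i$ diffeomorphisms of the type $\Theta$, and $\theta_i(\theta+1)=\theta_i(\theta)+K^i$. If an interval $I$ has $|\theta_i(I)|\le6$, then $\log\theta_i'$ varies on $I$ by at most $6\sum_{l\ge1}(K-1)^{-l}<\log2$. Thus
$$\sup_I\theta_i'\le2\inf_I\theta_i'. \tag{15}$$

**Escape requires a long run.** Let $t^-=T^-(\theta,v)$ be finite, and let $i<t^-$ be the last time with $\|v_i\|\le1/100$. For $l\in[i:t^--1]$ we have $\langle\theta_l\rangle<2a$, since otherwise (7) would give $\|v_{l+1}\|\le2\delta$. Moreover, $a<\langle\theta_l\rangle<2a$ implies $\langle\theta_{l+1}\rangle\ge1/4-2\delta>2a$. So there is a run of length $t^--1-i$ at time $i$.

Since $\psi(5/2)+2\delta<3$, we have $w_{t^--1}>5/2$. By (9) and Lemma 2(a), $\mu>0$ and the run has length at least $c\mu^{-1/2}$. This also settles the case $\mu\le0$.

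Now fix $i$ and $T$. By (8), the values $\theta_i\in[j-\frac12,j+\frac12]$ that start a run of length $T$ form a set of diameter at most $2a(K-1)^{1-T}$. One period of initial angles is the union of the preimages of $K^i$ such unit intervals. By (15), a run of length $T$ at time $i$ occurs on a subset of $[0,1]$ of measure at most $4a(K-1)^{1-T}$. Taking $T=\lceil c\mu^{-1/2}\rceil$ and summing over $i<t$ proves (13).

**A long run forces escape.** Let $T=\lceil C\mu^{-1/2}\rceil$, with $C$ from Lemma 2(b). By (9), a run of length $T$ at time $i$ implies $T^+\le i+T$.

Let $I$ be an interval with $3\le|\theta_i(I)|\le6$. Choose an integer $j\in\theta_i(I)$ at distance at least one from both ends. The condition $|\theta_{i+T-1}-K^{T-1}j|\le a$ implies (8) by backward induction, because $(a+2\delta)/K\le a$. It defines a subinterval of $I$ whose $\theta_i$-image has length at least $2a(K+1)^{1-T}$. By (15), this subinterval occupies at least the fraction
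$$\omega=\frac a6(K+1)^{1-T}$$
of $I$.

The two remaining intervals have $\theta_i$-images of length at least $1/2$. They can therefore be split into intervals whose $\theta_{i+T}$-images have lengths in $[3,6]$. Starting from $I=[0,3]$ and $i=0$ and iterating, we obtain
$$|\{\theta\in[0,3]:T^+>lT\}|\le3(1-\omega)^l.$$
Since $\omega/T\ge e^{-C/\sqrt\mu}$, this proves (14). ∎

## V. Construction of the plants

We now prove Proposition 1. The model map is placed in $\mathbb B_0$, its entrance is connected to $\mathbb B_1$, and its exit is connected to the origin.

**Coordinates.** Pick $p\in\mathbb B_0\setminus\{0\}$. The subspace $\mathbb V=\operatorname{ran}B+\mathbb Rp$ is proper, so some closed ball $\mathbb B'\subset\mathbb B_1$, with center $p'$, does not meet it. Choose $E\in\mathbb R^{n\times(n-m)}$ such that $[E\ B]$ is invertible and $p\notin\operatorname{ran}E$. Then $p=Ep_1+Bp_2$ with $p_2\ne0$. After changing the sign of a column of $E$, the first entry of $p_1$ is nonnegative.

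Take $\rho>0$ small and then $\sigma>0$ much smaller. Put $z^\circ=-p_2/\sigma$. There is a smooth $\kappa:\mathbb R^m\to[0,1]$ with $\kappa=0$ on $\mathcal B_2$, $\kappa(z^\circ)=1$ and $|\kappa(\tau z^\circ)-\tau|\le\rho$ for $\tau\in[0,1]$. The map
$$X(\zeta,z)=p+E\big(\rho\zeta-\kappa(z)p_1\big)+\sigma Bz$$
is a diffeomorphism of $\mathbb R^n$ with $X(0,z^\circ)=0$. The coordinate $z$ is an affine function of $x=X(\zeta,z)$.

We have $X(\zeta,z)\in\mathbb V+\rho E\zeta$. For bounded $\zeta$ and $\tau\in[0,1]$, we also have $X(\zeta,\tau z^\circ)=(1-\tau)p+O(\rho)$. Hence $\rho$ and $\sigma$ can be chosen so that $\mathcal B_\sigma\subset\mathbb U$ and
$$X(\mathcal B_{25}\times\mathcal B_2)\subset\mathbb B_0\setminus\{0\},\qquad \mathbb B'\cap(\mathbb V+\rho E\mathcal B_{25})=\emptyset, \tag{16}$$
$$\mathbb K:=\{X(\zeta,\tau z^\circ):\|\zeta\|\le11,\ \tau\in[0,1]\}\subset\operatorname{int}\mathbb S.$$
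Finally, introduce the polar coordinates
$$\zeta=\Pi(\xi)=\big((20-w)\cos2\pi\theta,\ (20-w)\sin2\pi\theta,\ y\big),\qquad \Psi(\xi,z)=X(\Pi(\xi),z).$$
For $w<20$ and $\theta$ modulo one, $\Psi$ is a diffeomorphism onto an open set.

**The central drift.** Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta=1$ for $w\le5$ and $\beta=0$ for $w\ge6$. Define
$$g^\circ(\Psi(\xi,z))=X\big(\beta(w)\Pi(F(\xi)),\ \beta(w)Lz+(1-\beta(w))z^\circ\big). \tag{17}$$
This map vanishes for $w\ge6$, so it is smooth across the axis $w=20$. Modify it smoothly inside $\mathbb B'$ so that $g^\circ(x)=\Psi(0,0)+x-p'$ near $p'$.

The set $\mathbb K$ contains the origin, does not meet $\mathbb B'$, and has $w\ge9$. Choose $r_{\rm f}>0$ such that $\mathbb K'=\mathbb K+\mathcal B_{r_{\rm f}}$ lies in $\operatorname{int}\mathbb S$ and $g^\circ=0$ on $\mathbb K'$.

Suppose that $\|g-g^\circ\|_\infty\le1$, $x\in\mathbb S\setminus\mathbb B'$ and $w\le5$. Then the $z$-coordinate of $f(x,u)$ is $Lz+O(1)$, with a bound independent of $L$ and of $u\in\mathbb U$. We fix $L$ large enough for Section IV and for the implication
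$$x\in\mathbb S\setminus\mathbb B',\ \ w\le5,\ \ \|z\|>1\quad\Longrightarrow\quad f(x,u)\notin\mathbb S\ \text{ for all }u\in\mathbb U. \tag{18}$$
The constant $\delta$ is chosen after $L$.

**The open set.** Let
$$\mathbb D=\{-1\le w\le4,\ \|y\|\le1,\ \|z\|\le1\},\qquad \mathbb D'=\{-2\le w\le5,\ \|y\|\le2,\ \|z\|\le2\}.$$
On $\mathbb D'$ we have $g^\circ\circ\Psi=\Psi\circ M^\circ$, where $M^\circ(\xi,z)=(F(\xi),Lz)$ has $w$-component at most $15$. For $g$ close to $g^\circ$, it follows that
$$g\circ\Psi=\Psi\circ(M^\circ+\bar e)\quad\text{on }\mathbb D'. \tag{19}$$
Here $\bar e$ is 1-periodic in $\theta$ and $\|\bar e\|_{C^2}\le C\|g-g^\circ\|_{C^2}$. Let $e$ be the product of $\bar e$ and a fixed smooth cutoff in $(w,y,z)$ that equals one on $\mathbb D$ and is supported in $\operatorname{int}\mathbb D'$.

Let $\mathcal O$ be a ball in $\mathcal G$ about $g^\circ$, of radius at most $\delta$, so small that $\|\bar e\|_\infty\le\delta$ and $\|e\|_{1,1}\le\delta$. Section IV then assigns $M,\gamma,\hat M$ and $\mu$ to each $g\in\mathcal O$. These objects depend only on the restriction of $g$ to $\Psi(\mathbb D')$. On $\Psi(\mathbb D)\subset\mathbb B_0$, the plant follows $M$ whatever the input.

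Let $\mathbb L$ be a small closed ball about $p'$, and shrink $\mathcal O$ if necessary. Then, for $g\in\mathcal O$ and $x_0\in\mathbb L$,
$$g(x_0)=\Psi(\xi,\bar z)=p+\rho E\,\Pi(\xi)+\sigma B\bar z,\qquad\|\xi\|\le\tfrac1{100},\quad\|\bar z\|\le\tfrac12. \tag{20}$$
Define
$$u^*=\sigma(\gamma(\xi)-\bar z)\in\mathbb U,\qquad T^\pm=T^\pm(\xi),\qquad \mathbb S'=\mathbb L\cup X(\mathcal B_{25}\times\mathcal B_2)\cup\mathbb K'.$$
Measurability follows from the continuous dependence in Lemma 1(b).

*Proof of Proposition 1.* **Properties (P1) and (P4).** On $\mathcal B_{r_{\rm f}}\subset\mathbb K'$ we have $g=g-g^\circ$. This map vanishes at the origin and has derivative $O(\delta)$, which gives (P1). In (P4), both drifts have the same $\gamma$, by (16). By (20), they have the same $\xi$, while $\bar z$ increases by $\nu/\sigma$.

**Property (P2).** The input $u^*$ places $x_1$ on the invariant graph. Hence
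$$x_{t+1}=\Psi\big(\hat M^t(\xi),\gamma(\hat M^t(\xi))\big),\qquad t\in[0:T^+].$$
The last of these states has $4<w\le16$ and $\|z\|\le\delta$. There the $w$-component of $F$ is at least $9$, so $\|\Pi\circ F\|\le11$. By (17), $x_{T^++2}$ is within $C\delta$ of $\mathbb K$, and so it lies in $\mathbb K'$. Thus $\|x_{T^++3}\|\le\|g-g^\circ\|_\infty\le r_{\rm f}/2$, and (P1) applies from then on.

**Property (P3).** Let $(u_t)$ be successful and put $z_1=\bar z+u_0/\sigma$. By (20),
$$x_1=p+\rho E\,\Pi(\xi)+\sigma Bz_1=X\big(\Pi(\xi)+\kappa(z_1)p_1/\rho,\ z_1\big).$$
This state is outside $\mathbb B'$, by (16). Its first $\zeta$-coordinate is at least $19$, so it has $w\le1$. Now (18) forces $\|z_1\|\le1$, and therefore $x_1=\Psi(\xi,z_1)\in\Psi(\mathbb D)$.

The compact set $\Psi(\mathbb D)$ does not contain the origin. So there is a largest $T$ such that $M^t(\xi,z_1)\in\mathbb D$ for all $t\in[0:T]$. The next iterate has $w\ge-1$ and $\|y\|\le1$. If it had $w\le4$, it would have $\|z\|>1$, and (16) and (18) would rule out success. Hence it has $w>4$. Lemma 1(a) gives $T^-\le T+1$ and
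$$\|u_0-u^*\|=\sigma\|z_1-\gamma(\xi)\|\le\sigma2^{1-T}\le4\sigma\,2^{-T^-}.$$

**Property (P5).** On $\mathbb L$ we have $\|Dg-I\|\le1/2$. So $g$ is injective there, with Jacobian determinant at least $2^{-n}$. If $x_0$ is uniform on $\mathbb L$, the pair $(\xi,\bar z)$ in (20) therefore has a density bounded uniformly in $g\in\mathcal O$. Lemma 3, periodicity and Fubini's theorem give (P5).

**Property (P6).** Choose a smooth $q\in\mathcal G$ with $q\circ\Psi=(\partial_w\Psi)\circ M^\circ$ on $\mathbb D'$. Along a segment $g+\lambda q$ in $\mathcal O$, differentiating (19) gives
$$\partial_\lambda\bar e=D\Psi(M^\circ+\bar e)^{-1}\,\partial_w\Psi(M^\circ).$$
This is the unit vector in the $w$-direction, up to $O(\delta)$. Unfolding the definitions in (10), we have
$$b(w)=\frac{(w-1)^2}{20}+e_w(P(w)),$$
where $P(w)=(\vartheta(v),v,\gamma(\vartheta(v),v))\in\mathbb D$ and $v=(w,Y(w))$.

Replacing $g$ by $g+\lambda q$ changes $e$ by $O(|\lambda|)$ in the supremum norm. By Lemma 1(b), applied twice, and by the contraction defining $Y$, it changes $P(w)$ by $O(|\lambda|)$. Since $e$ is $\delta$-Lipschitz, $b(w)$ changes by $\lambda(1+O(\delta))$, uniformly in $w$. Consequently,
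$$\lambda/2\le\mu(g+\lambda q)-\mu(g)\le2\lambda\qquad\text{for }\lambda>0\text{ and }g,\,g+\lambda q\in\mathcal O. \tag{21}$$

Write $g=g'+\lambda q$ as in (F2). For fixed $g'$, the values of $\lambda$ with $g\in\mathcal O$ and $0<\mu\le\tau$ lie in an interval of length $2\tau$, by (21). The density of $\lambda$ is bounded, so the upper bound in (P6) follows.

For the lower bound, let $\varrho$ be the radius of $\mathcal O$ and put $\lambda_0=\varrho/(2\|q\|_{C^r})$. Since $|\mu|\le\|e\|_\infty$, there is a concentric open ball $\mathcal O'$, of radius at most $\varrho/2$, on which $|\mu|\le\lambda_0/4$. By (F1), there is a constant $\lambda_1$ such that, with positive probability, the segment $\{g'+\lambda q:|\lambda|\le\lambda_1\}$ meets $\mathcal O'$.

Fix such a $g'$. Moving by at most $\lambda_0$ in either direction from a meeting point keeps the drift in $\mathcal O$. By (21), $\mu$ then sweeps through $[-\lambda_0/4,\lambda_0/4]$. So, for $\tau\le\lambda_0/4$, we have $0<\mu\le\tau$ on a subinterval of $[-\lambda_0-\lambda_1,\lambda_0+\lambda_1]$ of length at least $\tau/2$. The density of $\lambda$ is bounded below there, which completes the proof. ∎

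## VI. Conclusion

Under Assumptions 1 and 2, no controller with $d$ offline samples loses less than order $(\log\log d)^{-2}$ of null-controllable volume on average. On the open set of plants and the ball of initial states behind this bound, the MPC scheme of [1] attains the same order. On that set, better tightening, tubes, adaptive sampling and other model classes can gain at most a constant factor.

The main limitation is the region without actuation. The theorem does not cover constant input matrices, such as the one in the van der Pol example of [1]. The constructed drifts are also not invertible, so they do not arise by sampling a flow. It remains open whether a constant input matrix allows a polynomial rate, and whether the loss outside the event $A$ can be forced to decay even more slowly.

## References

[1] I. Schimperna, L. Bold, J. Köhler, K. Worthmann, and L. Magni, "Stability of data-driven Koopman MPC with terminal conditions," arXiv:2511.21248, 2025.

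[2] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann, "$L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition," *SIAM J. Appl. Dyn. Syst.*, vol. 24, 2025.

[3] L. Bold, F. M. Philipp, M. Schaller, and K. Worthmann, "Kernel-based Koopman approximants for control: Flexible sampling, error analysis, and stability," *SIAM J. Control Optim.*, vol. 63, pp. 4044–4071, 2025.

[4] I. Schimperna, K. Worthmann, M. Schaller, L. Bold, and L. Magni, "Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework," arXiv:2505.05951, 2025.

[5] S. J. Kuntz and J. B. Rawlings, "Beyond inherent robustness: Strong stability of MPC despite plant-model mismatch," *IEEE Trans. Autom. Control*, vol. 71, pp. 780–792, 2026.

[6] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

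[7] D. Limon, T. Alamo, and E. F. Camacho, "Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties," in *Proc. IEEE Conf. Decision and Control*, 2002.

[8] J. Köhler, M. A. Müller, and F. Allgöwer, "A novel constraint tightening approach for nonlinear robust model predictive control," in *Proc. American Control Conf.*, 2018.

[9] T. O. de Jong and M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

[10] Y. Higuchi and K. Sato, "Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds," arXiv:2609.34844, 2026.

[11] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035, 2022.

[12] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," arXiv:2311.11151, 2023.

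[13] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098, 2026.

[14] A. Koochakzadeh and J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518, 2026.

[15] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026; see also arXiv:2610.40473.

[16] C. Grebogi, E. Ott, and J. A. Yorke, "Fractal basin boundaries, long-lived chaotic transients, and unstable-unstable pair bifurcation," *Phys. Rev. Lett.*, vol. 50, pp. 935–938, 1983.

[17] C. Grebogi, E. Ott, and J. A. Yorke, "Super persistent chaotic transients," *Ergodic Theory Dynam. Systems*, vol. 5, pp. 341–372, 1985.

[18] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

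[19] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[20] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*. Springer, 1977.
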